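\documentclass[12pt, onecolumn, draftclsnofoot]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\begin{document}
\title{On the Number of Turning Points of G-convex Combinations of Gromov Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted tree can be encoded by its Gromov matrix, and several trees can be interpolated by taking G-convex combinations of their matrices. Ji, Tang and Tay proved that the G-convex combinations of two $n\times n$ Gromov matrices form a piecewise linear path, without bounding the number of its turning points. In this paper, we show that this number is at most $\frac12 n(n-1)\log_2 n$, and that the order $n^2\log n$ is attained. More generally, when the weights of $k$ Gromov matrices move along a line segment, the worst-case number of turning points is $\Theta(n^2\log n)$ for $k=2$, $\Theta(n^2\log^2 n)$ for $k=3$, and $\Theta(n^3)$ for every $k\geq 4$. When the weights range over a convex polytope of fixed dimension $d$, we show that $O(n^{3d})$ linear pieces suffice, which is optimal if $k\geq d+3$. We give applications to optimization over families of trees and to single linkage clustering.
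\end{abstract}
\begin{IEEEkeywords}
Gromov matrix, G-convex combination, turning point, parametric spanning tree, single linkage
\end{IEEEkeywords}

\section{Introduction}

Many estimators in network inference take a spanning tree as an input, and a dense network has too many spanning trees to try them all. The \emph{Gromov method} of Ji, Tang and Tay \cite{JTT} searches a continuous family of trees instead. It has three steps:
\begin{enumerate}[(i)]
\item A few trees on the same $n$ marked vertices are encoded by their Gromov matrices $M_1,\ldots,M_k$.
\item Each convex combination $M_\alpha=\sum_h\alpha_hM_h$ is corrected to a Gromov matrix $M'_\alpha$, called the G-convex combination.
\item The estimator is optimized over the weight vector $\alpha$.
\end{enumerate}
The method rests on two theorems. The first characterizes Gromov matrices by a three-point condition; approximate versions of this characterization are proved in \cite{CS,Yim}. The second, \cite[Theorem 2]{JTT}, describes the family being searched: for $k=2$, the matrices $M'_\alpha$ form a piecewise linear path. It does not say how many pieces there are.

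\begin{Example}\label{eg:four}
Let $M_1$ and $M_2$ be symmetric $4\times4$ matrices with diagonal entries $4$, whose only nonzero entries above the diagonal are $M_1(1,2)=1$, $M_1(3,4)=2$, $M_2(1,3)=1$ and $M_2(2,4)=3$. For $\alpha=(\theta,1-\theta)$, Lemma~\ref{lem:maxmin} below gives
\begin{align*}
M'_\alpha(1,4)&=\max\{\min\{\theta,3-3\theta\},\min\{1-\theta,2\theta\}\},\\
M'_\alpha(2,3)&=\min\{2\theta,3-3\theta\}.
\end{align*}
The path turns at $\theta=1/3$, $1/2$, $3/5$ and $3/4$. Minimizing a convex cost along it amounts to five convex problems, one for each piece.
\end{Example}

Our aim is to replace the finiteness in \cite[Theorem 2]{JTT} by the exact order of growth, for any number of matrices. Along a segment of weights, the worst-case number of turning points has order $n^2\log n$ for two matrices, $n^2\log^2n$ for three, and $n^3$ for four or more (Theorem~\ref{thm:path}). Over a $d$-dimensional polytope of weights, with $d$ fixed, we obtain the bound $O(n^{3d})$, and a matching lower bound when $k\geq d+3$ (Theorem~\ref{thm:poly}).

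The closest earlier results concern arbitrary edge weights. The correction in step (ii) is single linkage clustering \cite{GR}. Balcan, Dick and Lang \cite{BDL} studied linkage algorithms under convex combinations of metrics, using $O(n^4)$ hyperplanes that fix the order of all distances; see also \cite{BSS}. In our setting this gives $O(n^4)$ turning points, and $O(n^{4d})$ pieces in dimension $d$. Bounds of the same order for spanning trees with several parameters are discussed in \cite{Poly}. With one parameter and $m$ edges, Dey \cite{Dey} proved that the minimum spanning tree changes $O(mn^{1/3})$ times, and Eppstein \cite{Epp} gave examples with $\Omega(m\log n)$ changes. Turning points are more numerous, since the path can also turn when two edges of an unchanged spanning tree exchange their order. The concave chains used in \cite{Dey} do account for such events, and lead to the bound $O(n^3)$. To go below it, one has to use the fact that the $M_h$ come from trees. Finally, the tropical line segment is a different piecewise linear path between two equidistant trees, with at most $\binom n2$ turning points \cite{Cox}. Our lower bound shows that no quadratic bound holds for G-convex combinations.

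Section~\ref{sec:def} gives the definitions and states the two theorems. The upper bounds are derived in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:app} contains applications, and Section~\ref{sec:con} lists what remains open. The two longest proofs are placed in the appendices.

\emph{Notations:} Matrices are indexed by a set $V$ of size $n\geq2$, and $M(p,q)$ is an entry of $M$. The direct sum of $M$ and $M^*$ is $M\oplus M^*$. The set of weight vectors is $\Delta_k=\{\alpha\in[0,1]^k:\sum_h\alpha_h=1\}$. Asymptotic notation refers to $n\to\infty$, with constants that may depend on $d$ but not on $k$.

\section{G-convex Combinations and Their Turning Points}\label{sec:def}

Let $T$ be a weighted tree with a base vertex $s$, and let $V$ be a set of other vertices. The entry $M(p,q)$ of its \emph{Gromov matrix} is the length of the common part of the paths from $s$ to $p$ and from $s$ to $q$. By \cite[Theorem 1]{JTT}, the Gromov matrices are the symmetric non-negative matrices with positive diagonal that satisfy $M(p,p)\geq M(p,q)$ and the \emph{three-point condition}
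\begin{align}\label{eq:three}
M(p,q)\geq\min\{M(p,r),M(r,q)\}\quad\text{for all distinct }p,q,r.
\end{align}
When constructing a Gromov matrix, we specify only non-negative off-diagonal entries satisfying \eqref{eq:three}. The diagonal is then taken to be larger than all of them.

Let $M_1,\ldots,M_k$ be Gromov matrices on $V$ and $\alpha\in\Delta_k$. The matrix $M_\alpha=\sum_h\alpha_hM_h$ may violate \eqref{eq:three}. The \emph{G-convex combination} $M'_\alpha$ of \cite{JTT} results from repeatedly raising the smallest entry of a violating triple to the middle one, until no violation is left. The diagonal is not changed, so it is linear in $\alpha$ and can be ignored. We regard $M_\alpha$ as a weighting of the complete graph on $V$. The following is the classical description of single linkage (cf.\ \cite{GR}).

\begin{Lemma}\label{lem:maxmin}
For $p\neq q$, with $P$ ranging over the paths from $p$ to $q$,
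\begin{align}\label{eq:maxmin}
M'_\alpha(p,q)=\max_P\ \min_{\{u,v\}\in P}M_\alpha(u,v).
\end{align}
\end{Lemma}
\begin{IEEEproof}
Denote the right-hand side by $W(p,q)$. It is at least $M_\alpha(p,q)$, and it satisfies \eqref{eq:three} because paths can be concatenated. Hence no raising step takes an entry above the corresponding entry of $W$. Conversely, $M'_\alpha$ satisfies \eqref{eq:three} and is entrywise at least $M_\alpha$. Induction on the length of $P$ gives $M'_\alpha(p,q)\geq W(p,q)$.
\end{IEEEproof}

\begin{Definition}
Let $\Lambda\subseteq\Delta_k$ be a convex polytope of dimension $d$, where $1\leq d<k$. The \emph{number of pieces} of $M_1,\ldots,M_k$ over $\Lambda$ is the least number of convex sets that cover $\Lambda$ and on each of which $\alpha\mapsto M'_\alpha$ is affine. Its maximum over all such $\Lambda$ and all $n\times n$ Gromov matrices is denoted by $P_{k,d}(n)$.

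If $\Lambda$ is a segment, a \emph{turning point} is an interior point of $\Lambda$ in no neighborhood of which $\alpha\mapsto M'_\alpha$ is affine. The maximum number of turning points is $\tau_k(n)=P_{k,1}(n)-1$.
\end{Definition}

As $\Delta_2$ is itself a segment, $\tau_2(n)$ is the largest number of turning points of the path in \cite[Theorem 2]{JTT}. By \eqref{eq:maxmin}, G-convex combinations of direct sums are computed block by block. Appending a $1\times1$ block, or a matrix of weight zero, shows that $P_{k,d}(n)$ is non-decreasing in $n$ and in $k$.

\begin{Theorem}\label{thm:path}
The maximum number of turning points along a segment of weights satisfies the following.
\begin{enumerate}[(a)]
\item $\tau_2(n)\leq\frac12n(n-1)\log_2n$, and $\tau_2(n)=\Theta(n^2\log n)$.
\item $\tau_3(n)\leq3n(n-1)\log_2^2n$, and $\tau_3(n)=\Theta(n^2\log^2n)$.
\item For every $k\geq4$, $\tau_k(n)\leq\frac12n(n-1)^2$, and $\tau_k(n)=\Theta(n^3)$.
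\end{enumerate}
\end{Theorem}

For polytopes of any dimension, put
\begin{align*}
m_2(n)=\lfloor\tfrac12n\log_2n\rfloor,\qquad m_3(n)=\lfloor3n\log_2^2n\rfloor,\qquad m_k(n)=\tbinom n2\quad(k\geq4).
\end{align*}

\begin{Theorem}\label{thm:poly}
For all $1\leq d<k$ and $n\geq2$,
\begin{align}\label{eq:upper}
P_{k,d}(n)\leq\binom{(n-1)m_k(n)+d}{d}.
\end{align}
Moreover, the following hold.
\begin{enumerate}[(a)]
\item If $d$ is fixed and $k\geq d+3$, then $P_{k,d}(n)=\Theta(n^{3d})$.
\item $P_{3,2}(n)$ is $\Omega(n^4\log^2n)$ and $O(n^4\log^4n)$.
\end{enumerate}
\end{Theorem}

Both theorems are proved at the end of Section~\ref{sec:lower}.

\section{A Sparse Graph and the Upper Bounds}\label{sec:upper}

In this section, we first show that for two or three Gromov matrices, most edges of the complete graph can be discarded in \eqref{eq:maxmin}, simultaneously for all $\alpha$. We then bound the number of pieces in terms of the number of remaining edges. The first step uses the familiar distinction between light and heavy children in a tree \cite{ST}.

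\begin{Proposition}\label{prop:skeleton}
For any $k\geq2$ Gromov matrices on $V$, there is a connected graph $(V,E)$ with $|E|\leq m_k(n)$ such that, for every $\alpha\in\Delta_k$, formula \eqref{eq:maxmin} holds with $P$ restricted to paths in $(V,E)$.
\end{Proposition}
\begin{IEEEproof}
For $k\geq4$ we take the complete graph, so let $k\in\{2,3\}$.

For each $h$ we build a binary hierarchy of \emph{clusters}, starting from $V$. Given a cluster $X$ with $|X|\geq2$, let $\mu$ be the least off-diagonal entry of $M_h$ on $X$. By \eqref{eq:three}, the relation ``$p=q$ or $M_h(p,q)>\mu$'' is an equivalence relation on $X$, and it has at least two classes. Split $X$ into two children, namely one class and the union of the others. All entries between the children equal $\mu$. Call the smaller child \emph{light}, breaking a tie arbitrarily.

For $p\neq q$, let $X_h(p,q)$ be the smallest cluster of the $h$-th hierarchy containing $p$ and $q$, and put $S(p,q)=\bigcap_hX_h(p,q)$. For distinct $u,v\in S(p,q)$ we have
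\begin{align}\label{eq:dom}
S(u,v)\subseteq S(p,q)\quad\text{and}\quad M_h(u,v)\geq M_h(p,q)\ \text{ for all }h.
\end{align}
Call $\{p,q\}$ \emph{critical} if the splits of the $k$ clusters $X_h(p,q)$ all induce the same bipartition of $S(p,q)$. For each tuple $(X_1,\ldots,X_k)$ that arises from a critical pair, put exactly one such pair into $E$.

We claim that any $p\neq q$ are joined by a path of $E$ inside $S(p,q)$, and argue by induction on $|S(p,q)|$. If $\{p,q\}$ is not critical, some $r\in S(p,q)$ lies with $p$ in one split and with $q$ in another. Then $r\neq p,q$, the set $S(p,r)$ omits $q$, and $S(r,q)$ omits $p$. The induction hypothesis joins $p$ to $r$ and $r$ to $q$. If $\{p,q\}$ is critical, let $\{p',q'\}\in E$ have the same tuple, with $p'$ on the side of $p$. Either $p'=p$, or $S(p,p')$ omits $q$ and the induction hypothesis joins $p$ to $p'$. The same holds for $q$ and $q'$, which proves the claim. By \eqref{eq:dom}, every edge on the path obtained has weight at least $M_\alpha(p,q)$. So every edge in \eqref{eq:maxmin} can be replaced by a path of $E$ without loss.

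It remains to count. Consider an edge $\{p,q\}\in E$ with tuple $(X_1,\ldots,X_k)$, and let $Y_h$ be the child of $X_h$ that does not contain $p$. For each index $j$, the cluster $X_j$ meets $\bigcap_{h\neq j}Y_h$, since both contain $q$. The child of $X_j$ containing $p$ does not meet this set, by criticality. Hence $X_j$ is the smallest cluster of the $j$-th hierarchy that contains $p$ and meets $\bigcap_{h\neq j}Y_h$. It follows that \emph{an edge of $E$ is determined by one endpoint together with any $k-1$ of its $k$ clusters}.

If $k=2$, we record $X_1$ and the endpoint in its light child. Thus $|E|$ is at most the total size of the light children in the first hierarchy. This total is at most $\frac12n\log_2n$ by induction, because
\begin{align*}
2a+a\log_2a+b\log_2b\leq(a+b)\log_2(a+b)\quad\text{for }1\leq a\leq b.
\end{align*}
The last inequality says that the binary entropy of $x=a/(a+b)\leq1/2$ is at least $2x$, which follows from concavity.

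If $k=3$, one of the two endpoints lies in the light child of at least two of $X_1,X_2,X_3$. We record this endpoint and two such clusters. In each hierarchy, a point lies in at most $\log_2n$ light children. Hence $|E|\leq3n\log_2^2n$.
\end{IEEEproof}

The next result holds for arbitrary affine weights.

\begin{Proposition}\label{prop:count}
Let $(V,E)$ be a connected graph with $n\geq2$ vertices and $m$ edges, whose edge weights $w_e$ are affine functions on $\mathbb R^d$. Every $d$-dimensional convex polytope $\Lambda\subset\mathbb R^d$ is covered by at most $\binom{(n-1)m+d}{d}$ convex polytopes, on each of which all the functions
\begin{align*}
W_x(p,q)=\max_{P\text{ from }p\text{ to }q}\ \min_{e\in P}w_e(x),\qquad p\neq q,
\end{align*}
are affine in $x$.
\end{Proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:count}.
\end{IEEEproof}

For $d=1$ this gives at most $(n-1)m$ turning points. A bound of that order is implicit in the concave chain technique \cite{Dey}. Our proof is different, and treats all $d$ at once.

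\section{Gromov Matrices with Many Turning Points}\label{sec:lower}

Our constructions use a set $C$ of \emph{core points} and a set $Z$ of \emph{satellites}. Each satellite attaches to the core at a height depending on $\alpha$, and the path turns whenever two of these heights cross. Repeating many crossings along the sides of a convex chain is an idea also used in \cite{Epp}. The difficulty here is that the edge weights cannot be chosen freely, since they must come from $k$ trees.

\subsection{Linking the Core}

\begin{Lemma}\label{lem:link}
Let $M_1,\ldots,M_k$ be Gromov matrices on a disjoint union $Z\cup C$ with $C\neq\emptyset$, and let $\Lambda\subset\Delta_k$ be a convex polytope on which $0<\alpha_1<1$. Put $g_z(\alpha)=\max_{c\in C}M_\alpha(z,c)$, and suppose that
\begin{align}\label{eq:far}
M_\alpha(z,z')\leq g_z(\alpha)\quad\text{for all distinct }z,z'\in Z\text{ and }\alpha\in\Lambda.
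\end{align}
Then there are $k$ Gromov matrices of size $|Z|+2|C|$ with the following properties.
\begin{enumerate}[(a)]
\item On $\Lambda$, each of the functions $g_z$ and $\min\{g_z,g_{z'}\}$ is an entry of their G-convex combination.
\item Suppose that $\Lambda$ is a segment with affine parameter $t$. If $g_z-g_{z'}$ vanishes at an interior point $t_0$ and is nonzero immediately before $t_0$, then $t_0$ is a turning point.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $B$ be the largest entry of the given matrices. Choose $H$ with $\alpha_1H\geq B$ and $(1-\alpha_1)H\geq B$ on $\Lambda$, and add a new point $c^*$ for each $c\in C$. Let $\varphi$ send $c^*$ to $c$ and fix the old points. In the first matrix, give a pair $p\neq q$ the entry $H$ if $\varphi(p)=\varphi(q)$, and $M_1(\varphi(p),\varphi(q))$ otherwise. For $h\geq2$, take the direct sum of $M_h$ with a matrix on the new points whose off-diagonal entries are all $H$. These matrices extend the given off-diagonal entries and satisfy \eqref{eq:three}.

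In their convex combination, the edges $\{c,c^*\}$ and the edges between new points have weight at least $B$. So any two core points are joined by a path of such edges. An edge $\{z,c^*\}$ has weight $\alpha_1M_1(z,c)\leq g_z$. Together with \eqref{eq:far}, this shows that $g_z\leq B$ is the largest weight of an edge at $z$. By \eqref{eq:maxmin}, the $(z,c)$ entry of the G-convex combination is $g_z$ for every $c\in C$, and the $(z,z')$ entry is $\min\{g_z,g_{z'}\}$. This is (a).

For (b), we may assume that $g_z<g_{z'}$ immediately before $t_0$. Suppose that the right derivative of the path at $t_0$ is a positive multiple of the left derivative. The functions in (a) are piecewise affine, so $g_z-g_{z'}$ is positive immediately after $t_0$, while $g_z-\min\{g_z,g_{z'}\}$ remains zero. This is a contradiction.
\end{IEEEproof}

\subsection{Two and Three Matrices}

For $k\in\{2,3\}$, the points are polynomials over the field with $k$ elements, and the $h$-th tree records the order to which two polynomials agree at the $h$-th field element. This is the structure behind Faure's low-discrepancy point sets \cite{Faure}. Each satellite then has about $\log^{k-1}n$ candidates for its best core point. We choose the heights in the trees so that a positive fraction of the candidates are used along a single segment. A small random perturbation reshuffles the satellites as one candidate replaces another.

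\begin{Proposition}\label{prop:two}
For $k\in\{2,3\}$, we have $\tau_k(n)=\Omega(n^2\log^{k-1}n)$.
\end{Proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:two}.
\end{IEEEproof}

\subsection{Four or More Matrices}

With more matrices, two of them can be spent on keeping the satellites apart, and the others are then free. The same device shows that graphs of order dimension four can have quadratically many edges \cite{AFT}.

\begin{Proposition}\label{prop:four}
For all integers $d,N\geq1$, we have $P_{d+3,d}(6dN)\geq\big((2N-1)N^2+1\big)^d$.
\end{Proposition}
\begin{IEEEproof}
Let $\Lambda$ consist of the vectors $\alpha=\frac13(1,1,\lambda_0,\ldots,\lambda_d)$ with $\lambda\in\Delta_{d+1}$. Put $x_j=2Nd\lambda_j$ for $1\leq j\leq d$. The vector $(x_1,\ldots,x_d)$ takes every value in $[1,2N]^d$. The affine functions
\begin{align*}
\ell_{j,r}(\lambda)=2rx_j-r^2+4N^2,\qquad1\leq j\leq d,\quad1\leq r\leq2N,
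\end{align*}
take values in $[0,B]$ on $\Delta_{d+1}$, for some $B$. Let $K=B+1$, and let $u_0,\ldots,u_d$ be the vertices of $\Delta_{d+1}$.

For each $j$ we form an even block and an odd block. A block has satellites $z_1,\ldots,z_N$, and a core point $c_r$ for each $r\in\{1,\ldots,2N\}$ of its parity. Put $\gamma_i=(i-1)/N$ in an even block and $\gamma_i=(i-1)/N^2$ in an odd block. We assign $d+3$ coordinates to each point:
\begin{align*}
z_i&=\big(Ki+\gamma_i,\ K(N-i),\ B,\ldots,B\big),\\
c_r&=\big(K(N+1),\ K(N+1),\ \ell_{j,r}(u_0),\ldots,\ell_{j,r}(u_d)\big).
\end{align*}
For distinct $p,q$ in the same block, let $M_h(p,q)$ be the smaller of their $h$-th coordinates. For points in different blocks, let it be $0$. Condition \eqref{eq:three} holds. Inside a block, for $i<i'$,
\begin{align*}
3M_\alpha(z_i,c_r)&=KN+\gamma_i+\ell_{j,r}(\lambda)\geq KN,\\
3M_\alpha(z_i,z_{i'})&=KN-K(i'-i)+\gamma_i+B\leq KN.
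\end{align*}
Hence \eqref{eq:far} holds, and Lemma~\ref{lem:link} gives matrices of size $6dN$.

Let $z$ be the $i$-th satellite of the $j$-th even block, and $z'$ the $i'$-th satellite of the $j$-th odd block. Note that $2rx-r^2=x^2-(x-r)^2$. So for $x_j\in[r,r+1]$, where $1\leq r<2N$, the best core points of the two blocks are $c_r$ and $c_{r+1}$ in some order, and
\begin{align*}
3(g_z-g_{z'})=(-1)^r\big(1-2(x_j-r)\big)+\frac{N(i-1)-(i'-1)}{N^2}.
\end{align*}
As $i$ and $i'$ vary, the last term takes $N^2$ distinct values in $(-1,1)$. Thus there are $Q=(2N-1)N^2$ distinct values of $x_j$ at which some entry $\min\{g_z,g_{z'}\}$, a function of $x_j$ alone, has a corner.

These values cut $[1,2N]$ into $Q+1$ intervals. Choosing each $x_j$ to be the midpoint of one of them gives $(Q+1)^d$ points of $\Lambda$. On the segment between any two of these points, some $x_j$ passes through a corner. Therefore no two of them lie in a convex set on which the G-convex combination is affine.
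\end{IEEEproof}

\subsection{Proof of the Theorems}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:path} and~\ref{thm:poly}]
Identify the affine hull of $\Lambda$ with $\mathbb R^d$, and apply Proposition~\ref{prop:count} to the graph of Proposition~\ref{prop:skeleton}. This gives \eqref{eq:upper}, and hence all the upper bounds; for $d=1$ it reads $\tau_k(n)\leq(n-1)m_k(n)$. The lower bounds in Theorem~\ref{thm:path}(a) and (b) are Proposition~\ref{prop:two}. Those in Theorem~\ref{thm:path}(c) and Theorem~\ref{thm:poly}(a) follow from Proposition~\ref{prop:four} with $N=\lfloor n/(6d)\rfloor$, by monotonicity in $n$ and $k$.

For the lower bound in Theorem~\ref{thm:poly}(b), let $A_1,A_2$ be Gromov matrices of size $\lfloor n/2\rfloor$ whose path has $\tau=\tau_2(\lfloor n/2\rfloor)$ turning points. Let $\Gamma(a,b)$ be the right-hand side of \eqref{eq:maxmin} for the weights $aA_1+bA_2$. It is positively homogeneous in $(a,b)$. With $I$ the identity matrix, take
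\begin{align*}
M_1=A_1\oplus I,\qquad M_2=A_2\oplus A_1,\qquad M_3=I\oplus A_2.
\end{align*}
Off the diagonal, the two blocks of $M'_\alpha$ are $\Gamma(\alpha_1,\alpha_2)$ and $\Gamma(\alpha_2,\alpha_3)$. Pick a ratio $a/b$ in the interior of each of the $\tau+1$ pieces of the path. There are $(\tau+1)^2$ vectors $\alpha$ for which both $\alpha_1/\alpha_2$ and $\alpha_2/\alpha_3$ are among these ratios. If $M'_\alpha$ were affine between two of them, then by homogeneity $\Gamma$ would be linear on a cone with a turning point in its interior. Hence $P_{3,2}(n)\geq(\tau+1)^2=\Omega(n^4\log^2n)$.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Optimization in the Gromov Method}

Several experiments in \cite{JTT} combine two Gromov matrices with a diagonal one, and search a grid of weights. For this family, the diagonal matrix creates no additional pieces.

\begin{Corollary}
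Let $M_1,M_2,M_3$ be $n\times n$ Gromov matrices with $M_3$ diagonal. Then $\Delta_3$ is a union of at most $1+\frac12n(n-1)\log_2n$ triangles on each of which $M'_\alpha$ is affine. In particular, minimizing a convex function of $M'_\alpha$ over $\Delta_3$ reduces to at most this many convex problems in two variables.
\end{Corollary}
\begin{IEEEproof}
By \eqref{eq:maxmin}, the off-diagonal part of $M'_\alpha$ is a positively homogeneous function of $(\alpha_1,\alpha_2)$. So $M'_\alpha$ is affine on the triangle spanned by $(0,0,1)$ and any piece of the side $\alpha_3=0$. Now apply Theorem~\ref{thm:path}(a).
\end{IEEEproof}

This covers the distance, in any norm, from $M'_\alpha$ to a given matrix.

\subsection{The Number of Edges That Must Be Kept}

Proposition~\ref{prop:skeleton} allows all G-convex combinations of two or three matrices to be computed on one graph with nearly linearly many edges. Its size cannot be reduced by more than a constant factor in the worst case.

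\begin{Corollary}
For each $k\geq2$, there are $k$ Gromov matrices of size $n$ for which every connected graph $(V,E)$ that suffices in \eqref{eq:maxmin} for all $\alpha$ has $\Omega(m_k(n))$ edges.
\end{Corollary}
\begin{IEEEproof}
For matrices attaining $\tau_k(n)$, Proposition~\ref{prop:count} gives $|E|\geq\tau_k(n)/(n-1)$. Now apply Theorem~\ref{thm:path}.
\end{IEEEproof}

\subsection{Single Linkage with a Learned Metric}

The single linkage ultrametric of a metric is defined by \eqref{eq:maxmin} with $\max$ and $\min$ exchanged. For this linkage rule, we improve the count $O(n^{4d})$ given by the hyperplanes of \cite{BDL} to the exact order.

\begin{Corollary}
Fix $d\geq1$. As a function of the weights, the single linkage ultrametric of a convex combination of $d+1$ metrics on $n$ points has $\Theta(n^{3d})$ pieces in the worst case.
\end{Corollary}
\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:count} applied to the negated distances. For the lower bound, take the matrices of size $6dN$ in Proposition~\ref{prop:four}, and let $W_0,\ldots,W_d$ be their convex combinations at the vertices of $\Lambda$. For large $R$, the distances $R-W_h(p,q)$, $p\neq q$, lie in $[R/2,R]$ and so define metrics. The single linkage ultrametric of their combination with weights $\lambda$ is $R-M'_\alpha(p,q)$. Other values of $n$ are handled by adding distant points.
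\end{IEEEproof}

\section{Conclusion}\label{sec:con}

We have determined, up to absolute constant factors, the worst-case number of turning points of G-convex combinations along a segment of weights, for every number of Gromov matrices. For two and three matrices, the tree structure saves a factor of nearly $n$ over arbitrary weights. From four matrices on, it saves at most a constant factor. For polytopes of fixed dimension $d\geq2$ we have found the exact order when $k\geq d+3$. The cases $k=d+1$ and $k=d+2$ remain open, although for $(k,d)=(3,2)$ the gap is only a factor of $\log^2n$. We have also not determined the best constant in Theorem~\ref{thm:path}(a).

\appendices

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

We count the executions of Kruskal's algorithm. To each execution we attach a polynomial of degree at most $d$, and we show that these polynomials are linearly independent by the standard triangular criterion, as in the bound on zero-patterns in \cite{RBG}.

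\emph{Step 1: Runs.} A \emph{run} is an ordering $\sigma=(e_1,\ldots,e_{n-1})$ of the edges of a spanning tree. Let $F_j$ be the forest on $V$ with edges $e_1,\ldots,e_j$. Let $K_\sigma$ be the set of $x\in\Lambda$ such that, for every $j$, the edge $e_j$ has maximum weight among the edges joining two components of $F_{j-1}$.

On $K_\sigma$, the weights are non-increasing along $\sigma$. If $p$ and $q$ first become connected in $F_j$, then $W_x(p,q)=w_{e_j}(x)$ on $K_\sigma$. Indeed, the path in $F_j$ attains this value, and every path from $p$ to $q$ has an edge joining two components of $F_{j-1}$. Thus $W_x$ is affine on $K_\sigma$.

For an edge $f\neq e_1$, put $\pi_\sigma(f)=e_j$, where $j$ is the largest index such that $f\neq e_j$ and $f$ joins two components of $F_{j-1}$. In particular, $\pi_\sigma(e_{j+1})=e_j$. The pairs $\{f,\pi_\sigma(f)\}$ form a tree with vertex set $E$, and $K_\sigma$ is the convex polytope
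\begin{align}\label{eq:cell}
K_\sigma=\{x\in\Lambda:w_{\pi_\sigma(f)}(x)\geq w_f(x)\text{ for all }f\neq e_1\}.
\end{align}

\emph{Step 2: General position.} Fix an order on $E$. Consider the interior points of $\Lambda$ at which two weights are equal only if they are identical functions. At such a point, Kruskal's algorithm produces a run by always taking a heaviest edge between two components, preferring earlier edges in a tie. Let $\Sigma$ be the set of runs so produced, and for each $\sigma\in\Sigma$ fix a point $x_\sigma$ producing it. The points considered are dense in $\Lambda$, so the closed sets $K_\sigma$, $\sigma\in\Sigma$, cover $\Lambda$. It suffices to bound $|\Sigma|$.

Add to the weights small constants $\eta_e$ that strictly decrease along the fixed order. At each $x_\sigma$ all weights become distinct, and the algorithm still produces $\sigma$. We can also require that
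\begin{itemize}
\item[$(*)$] no point of $\mathbb R^d$ satisfies $d+1$ equations $w_e=w_f$ whose pairs $\{e,f\}$ form a forest on $E$.
\end{itemize}
Indeed, for such a forest the $d+1$ differences $\eta_e-\eta_f$ are linearly independent forms in $\eta$. A common solution forces their values into the image of a fixed affine map $\mathbb R^d\to\mathbb R^{d+1}$. This excludes only a null set from the non-empty open set of admissible $\eta$.

We keep $\Sigma$, but from now on $w_e$ and $K_\sigma$ refer to the perturbed weights. Each $K_\sigma$, $\sigma\in\Sigma$, contains a neighborhood of $x_\sigma$. So the points at which all weights are distinct are dense in $K_\sigma$, and each such point belongs to the polytope of only one run.

\emph{Step 3: At most $d$ constraints for each run.} Let $v_\sigma$ be the point of $K_\sigma$ nearest to the origin. Let $B_\sigma$ be the set of edges $f$ whose constraint in \eqref{eq:cell} is an equality at $v_\sigma$. By $(*)$, $|B_\sigma|\leq d$. We claim that if $\sigma'\in\Sigma\setminus\{\sigma\}$ and $\|v_{\sigma'}\|\leq\|v_\sigma\|$, then
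\begin{align}\label{eq:violate}
w_f(x)>w_{\pi_\sigma(f)}(x)\quad\text{for some }f\in B_\sigma\text{ and some }x\in K_{\sigma'}.
\end{align}
Otherwise $K_{\sigma'}$ is contained in the convex set $\widehat K\subseteq\Lambda$ defined by the constraints of $B_\sigma$ alone. This set coincides with $K_\sigma$ near $v_\sigma$, so $v_\sigma$ is its unique point nearest to the origin. Hence $v_{\sigma'}=v_\sigma$, and $K_{\sigma'}$ is contained in $K_\sigma$ near this point. This contradicts the last sentence of Step 2.

\emph{Step 4: Polynomials.} Fix $p_0\in V$. Introduce $(n-1)m$ variables $y(e,p)$, for $e\in E$ and $p\neq p_0$, and set $y(e,p_0)=0$. Writing $f^+$ and $f^-$ for the ends of an edge $f$, define
\begin{align*}
Q_\sigma(y)=\prod_{f\in B_\sigma}\big(y(\pi_\sigma(f),f^+)-y(\pi_\sigma(f),f^-)\big).
\end{align*}
We also define a point $y^\sigma$. If $e=e_j$ belongs to $\sigma$, let $y^\sigma(e,\cdot)$ be a function vanishing at $p_0$ whose level sets are exactly the components of $F_{j-1}$. If $e$ does not belong to $\sigma$, let $y^\sigma(e,\cdot)=0$. By the definition of $\pi_\sigma$, we have $Q_\sigma(y^\sigma)\neq0$.

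Let $\sigma'$, $f$ and $x$ be as in \eqref{eq:violate}, and put $e=\pi_\sigma(f)$. If $e$ does not belong to $\sigma'$, the factor of $f$ in $Q_\sigma(y^{\sigma'})$ is zero. Suppose that $e$ is the $j$-th edge of $\sigma'$. Since $f$ is heavier than $e$ at $x\in K_{\sigma'}$, the ends of $f$ are already connected by the first $j-1$ edges of $\sigma'$. So the factor is zero again. In both cases, $Q_\sigma(y^{\sigma'})=0$.

If we list $\Sigma$ by non-decreasing $\|v_\sigma\|$, the matrix $\big(Q_\sigma(y^{\sigma'})\big)$ is therefore triangular with nonzero diagonal. The $Q_\sigma$ are thus linearly independent polynomials of degree at most $d$ in $(n-1)m$ variables, and $|\Sigma|\leq\binom{(n-1)m+d}{d}$.

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

Let $k\in\{2,3\}$, let $D\geq k$ be an integer, and put $N=D+2$. We construct matrices of size $3k^D$ with $\Omega(k^{2D}D^{k-1})$ turning points. Taking $D=\lfloor\log_k(n/3)\rfloor$ then proves the proposition.

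\emph{Step 1: The heights and the segment.} For $0\leq i\leq D$, let
\begin{align*}
a_1(i)=a_2(i)=\ln(1+i),\qquad a_3(i)=\ln\frac{N}{N-i}.
\end{align*}
These functions are strictly increasing and vanish at $0$. For $t\in[1/N,1-1/N]$, put $\alpha(t)=(t,1-t)$ if $k=2$, and $\alpha(t)=\frac12(t,1-t,1)$ if $k=3$. All weights are positive on this segment.

Let $\mathcal I$ be the set of $k$-tuples $\mathbf i=(i_1,\ldots,i_k)$ of non-negative integers with sum $D$. To $\mathbf i\in\mathcal I$ associate $x=i_1+1$, $y=i_2+1$ and $\rho(\mathbf i)=x/(x+y)$. For both values of $k$,
\begin{align}\label{eq:gibbs}
(k-1)\sum_{h=1}^k\alpha_h(t)a_h(i_h)=\ln N+t\ln\rho(\mathbf i)+(1-t)\ln\big(1-\rho(\mathbf i)\big).
\end{align}
As a function of $\rho\in(0,1)$, the right-hand side has its unique maximum at $\rho=t$. Call $\mathbf i$ \emph{exposed} if no other member of $\mathcal I$ has the same value of $\rho$. List the exposed tuples as $\mathbf i^1,\ldots,\mathbf i^L$, so that $t_j=\rho(\mathbf i^j)$ increases with $j$. Then $t_j\in[1/N,1-1/N]$, and $\mathbf i^j$ is the unique maximizer of \eqref{eq:gibbs} at $t_j$.

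Call $j<L$ \emph{fresh} if $\mathbf i^j$ and $\mathbf i^{j+1}$ differ in every coordinate. We claim that there are $\Omega(D^{k-1})$ fresh indices. For $k=2$, all $D+1$ tuples are exposed and all $D$ indices are fresh. For $k=3$, the tuples correspond to the pairs of positive integers with $x+y\leq N$. The exposed ones are those with $\gcd(x,y)=1$ and $x+y>N/2$. The estimate $\sum_{r\leq N}\phi(r)=3N^2/\pi^2+O(N\log N)$ for Euler's function \cite[Theorem 330]{HW} gives
\begin{align*}
L=\sum_{N/2<r\leq N}\phi(r)=\frac{9N^2}{4\pi^2}+O(N\log N).
\end{align*}
If $j$ is not fresh, the two tuples share one of $x$, $y$ and $x+y$. Their ratios $x/y$ then differ by a factor of at least $1+1/N$. These ratios increase with $j$ and lie in $[1/N,N]$, so only $O(N\log N)$ indices are not fresh. The claim follows.

\emph{Step 2: The matrices.} Let $\xi_1,\ldots,\xi_k$ be the elements of the field $\mathbb F_k$. Let $Z\subset\mathbb F_k[X]$ be the set of monic polynomials of degree $D$, and let $C$ be the set of polynomials of degree less than $D$, including $0$. Both have $k^D$ elements. For a polynomial $p$ and $0\leq i\leq D$, the \emph{node} $[p]_{h,i}$ is the triple consisting of $h$, $i$ and the residue of $p$ modulo $(X-\xi_h)^i$. Give the nodes $u$ with $i\geq1$ independent random values $\varepsilon(u)$, uniform on $[-\delta,\delta]$, and give the nodes with $i=0$ the value $0$. We take $\delta>0$ so small that $2\delta$ is less than every increment $a_h(i+1)-a_h(i)$, and less than the margin by which $\mathbf i^j$ maximizes $\sum_h\alpha_h(t_j)a_h(i_h)$, for every $j$.

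For distinct $p,q\in Z\cup C$, let $\nu_h(p-q)$ be the multiplicity of $\xi_h$ as a root of $p-q$, and define
\begin{align*}
M_h(p,q)=a_h(i)+\varepsilon([p]_{h,i}),\qquad\text{where }i=\nu_h(p-q).
\end{align*}
This is symmetric and non-negative. Among the three multiplicities of a triple of points, the two smallest are equal, say to $i$. All three points then have the same node $[\,\cdot\,]_{h,i}$. So the two corresponding entries are equal, and the third is at least as large by the choice of $\delta$. Hence \eqref{eq:three} holds.

For $z\in Z$ and $\mathbf i\in\mathcal I$, put
\begin{align*}
\ell_{z,\mathbf i}(t)=\sum_h\alpha_h(t)\big(a_h(i_h)+\varepsilon([z]_{h,i_h})\big).
\end{align*}
The polynomial $c=z-\prod_h(X-\xi_h)^{i_h}$ lies in $C$, and $M_{\alpha(t)}(z,c)=\ell_{z,\mathbf i}(t)$. For any $p\in Z\cup C$ other than $z$, we have $\sum_h\nu_h(z-p)\leq D$. So these multiplicities are coordinatewise at most some $\mathbf i\in\mathcal I$, and then $M_{\alpha(t)}(z,p)\leq\ell_{z,\mathbf i}(t)$. Thus \eqref{eq:far} holds, and
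\begin{align}\label{eq:gz}
g_z(t)=\max_{\mathbf i\in\mathcal I}\ell_{z,\mathbf i}(t),\qquad g_z(t_j)=\ell_{z,\mathbf i^j}(t_j).
\end{align}
We pass to the matrices of size $3k^D$ given by Lemma~\ref{lem:link}.

\emph{Step 3: Many sign changes.} Call a pair $\{z,z'\}\subset Z$ \emph{good} if $z-z'$ has no root in $\mathbb F_k$. For fixed $z$, the difference $z-z'$ ranges over $C$. Since $D\geq k$, evaluation at $\xi_1,\ldots,\xi_k$ is a surjective linear map from $C$ to $\mathbb F_k^k$. The number of good pairs is therefore $\frac12k^{2D}(1-1/k)^k\geq k^{2D}/8$. The two members of a good pair share no node with $i\geq1$.

For a good pair, \eqref{eq:gz} gives
\begin{align*}
g_z(t_j)-g_{z'}(t_j)=\sum_{h:\,i^j_h\geq1}\alpha_h(t_j)\big(\varepsilon([z]_{h,i^j_h})-\varepsilon([z']_{h,i^j_h})\big).
\end{align*}
The sum is non-empty, so its distribution is symmetric and has no atoms. If $j$ is fresh, the sums for $j$ and $j+1$ involve disjoint sets of nodes. They are then independent, and have opposite signs with probability $1/2$. Let $Y$ count the choices of a good pair and a fresh index for which this happens. Then $\mathbb E[Y]=\Omega(k^{2D}D^{k-1})$. For each choice counted by $Y$, the first zero of $g_z-g_{z'}$ in $(t_j,t_{j+1})$ is a turning point, by Lemma~\ref{lem:link}(b).

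\emph{Step 4: The turning points are distinct.} Those obtained from one pair lie in disjoint intervals. We show that, almost surely, the functions $g_z-g_{z'}$ of two different good pairs have no common zero on the segment.

A zero of $g_z-g_{z'}$ solves $\ell_{z,\mathbf i}(t)-\ell_{z',\mathbf i'}(t)=0$ for some $\mathbf i,\mathbf i'\in\mathcal I$. This equation has the form
\begin{align}\label{eq:chi}
A(t)+\sum_u\chi(u)\,\alpha_{h(u)}(t)\,\varepsilon(u)=0.
\end{align}
Here $A$ is a deterministic affine function, $u$ ranges over the nodes with $i\geq1$, $h(u)$ is the first component of $u$, and $\chi$ is a nonzero vector with entries in $\{0,\pm1\}$. No terms cancel, because the pair is good. By the Chinese remainder theorem, the nodes with $\chi(u)=1$ determine $z$ modulo a polynomial of degree $D$, and hence determine $z$. The nodes with $\chi(u)=-1$ likewise determine $z'$. So two different good pairs give vectors with $\chi_1\neq\pm\chi_2$, and such vectors are linearly independent.

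Fix one equation \eqref{eq:chi} for each of the two pairs, and choose $u$ with $\chi_1(u)\neq0$. Subtract $\chi_2(u)/\chi_1(u)$ times the first equation from the second. The resulting equation is affine in $t$ and does not involve $\varepsilon(u)$. By linear independence it involves some other random value, so almost surely it has at most one root. Condition on all the random values except $\varepsilon(u)$. If the root exists and lies on the segment, then $\alpha_{h(u)}$ is positive there, and the first equation holds at this root for at most one value of $\varepsilon(u)$. A common solution therefore has probability zero. There are only finitely many pairs of equations to consider.

Hence there is an outcome in which $Y\geq\mathbb E[Y]$ and the turning points of Step 3 are all distinct. This outcome gives $\Omega(k^{2D}D^{k-1})$ turning points, as required.

\end{document}
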